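# Aligning Many Periods: The Look-Back Needed to Forecast Multi-Periodic Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy series with one period can be forecast by aligning its past cycles and averaging them. With several periods, the common cycle can be enormous, and frequencies from different periods can be too close to resolve. We determine, up to logarithmic factors, how much history is then needed. Suppose that the integer periods sum to at most $S$ and that each of the next $H\le S^2$ values must be forecast accurately. The worst-case minimax look-back is
$$\widetilde\Theta\big(S\sqrt H\big)\ \text{ for known periods},\qquad \widetilde\Theta\big(S^{4/3}+S\sqrt H\big)\ \text{ for unknown periods}.$$
No assumption is made on amplitudes, on the number of periods, or on frequency separation. Above the first threshold, the risk with look-back $L$ is asymptotically $\sigma^2D/L$, where $D$ counts the frequencies and $\sigma^2$ is the noise variance. Well below it, the risk can be superpolynomially large. The second threshold is attained by one convex program followed by a selection among phase-aligned averages. The proofs rest on an arithmetic fact: multiplication by primes copies clusters of frequencies, so dense clusters must be rare.

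## 1 Introduction

A forecaster must decide how much history to use. For a series with one period $P$, the answer is a few cycles: averaging the observations that share the target's phase gives error about $\sigma^2P/L$. Many series, however, superpose several cycles.

PAPer (Anonymous, n.d.) builds phase alignment into neural forecasters. It detects one fundamental period and aligns each window to it. Its authors report that the gains shrink under multiple periodicities and depend strongly on the horizon. This raises a question about all forecasters: when can several periods be handled as efficiently as one, and what does it cost to detect them? Aligning to the least common multiple does not settle it, since periods with sum $S$ can have least common multiple $\exp((1+o(1))\sqrt{S\log S})$.

Earlier theory approaches the question in three ways. The first ignores noise. The theorem of Fine and Wilf (1965), and the work of Tenneti and Vaidyanathan (2018) on mixtures, give exact identifiability lengths. Without noise, $O(S)$ observations determine the entire future.

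The second relies on near-orthogonality. The large sieve (Montgomery and Vaughan, 1974) gives stability once $L$ exceeds the inverse frequency gap, which can be of order $S^2$. Saidi and Atia (2021) recover hidden periods in noise under coherence and minimum-amplitude conditions.

The third uses only shift invariance (Juditsky and Nemirovski, 2009; Ostrovskii, 2024). It permits arbitrary frequencies, but a causal filter for $D$ arbitrary frequencies can require length of order $D^2$. Polynomials with prescribed zeros show the same quadratic cost (Totik and Varjú, 2007).

This paper shows that integer periods obey a different law.

- For every set of known periods, we find the minimax risk with its sharp constant once $L$ exceeds $S\sqrt H$ by a polylogarithmic factor. Consecutive periods show that this threshold is correct up to logarithms.
- We show that no constant multiple of the noiseless length suffices in the worst case, even for one step.
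- For unknown periods, we prove that the minimax risk above the threshold is $\sigma^2S^{4/3}/L$ up to logarithms, and we attain it by convex programming.
- We extend the known-period guarantee to cycles that drift as in PAPer's data model.

## 2 Problem Formulation

### 2.1 Multi-Periodic Time Series

Let $\mathcal P$ be a finite nonempty set of positive integers, with *total period* $S(\mathcal P)=\sum_{P\in\mathcal P}P$. Let $V(\mathcal P)$ be the space of real sequences
$$x_t=\sum_{P\in\mathcal P}x^{(P)}_t,\qquad x^{(P)}_{t+P}=x^{(P)}_t .$$
Write $e(\theta)=\exp(2\pi i\theta)$. The elements of $V(\mathcal P)$ are the real-valued combinations of the sequences $e(\omega t)$ with $\omega$ in
$$Z(\mathcal P)=\{a/P \bmod 1:\ P\in\mathcal P,\ a\in\mathbb Z\}.$$
Put $D=|Z(\mathcal P)|$. Euler's function satisfies $\varphi(P)\ge P/(1+\log_2P)$, so for $S=S(\mathcal P)$,
$$S/(1+\log_2S)\le D\le S. \tag{1}$$

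### 2.2 Forecasting Risk

**Assumption 1.** *We observe $y_t=x_t+\xi_t$ for $1\le t\le L$, where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables.*

The minimax risk for known periods is
$$R(\mathcal P;L,H)=\inf_{\hat x}\sup_{x\in V(\mathcal P)}\sigma^{-2}\,\mathbb E(\hat x-x_{L+H})^2,$$
where $\hat x$ ranges over all forecasters. The risk $R_{\rm unk}(S;L,H)$ for unknown periods takes the supremum over the union of all $V(\mathcal P)$ with $S(\mathcal P)\le S$. Both risks are nonincreasing in $L$.

A polynomial $A(z)=\sum A_jz^j$ acts on sequences by $(Ax)_t=\sum A_jx_{t-j}$. We write $\|A\|_p$ for its $L^p$ norm on the unit circle with normalized measure. A *filter for* a symmetric set $Y\subset\mathbb R/\mathbb Z$ is a real polynomial $A=1-\sum_{j\ge H}g_jz^j$ that vanishes at $e(\omega)$ for all $\omega\in Y$.

The linear unbiased forecasts are exactly $((1-A)y)_{L+H}$, where $A$ is a filter for $Z(\mathcal P)$ of degree less than $L+H$. Over these filters,
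$$R(\mathcal P;L,H)=\min_A\|1-A\|_2^2. \tag{2}$$
Indeed, by duality the minimum equals $\sup_{x\in V(\mathcal P)} x_{L+H}^2/\sum_{t=1}^Lx_t^2$. Restricting to the line through a maximizer gives a Gaussian location problem with that minimax risk. Least squares attains (2).

Throughout,
$$\ell=\log L,\qquad N=L/\ell^3,\qquad T=\lfloor L/\ell\rfloor .$$
The constants $c,C,L_0$, and those implied by $O(\cdot)$ and $\lesssim$, are absolute. The distance from $\theta$ to the nearest integer is $\|\theta\|$.

## 3 The Method

### 3.1 Aligning Several Known Periods

Given a finite frequency set $Z$, let $\nu(\theta,\delta)$ count its points within distance $\delta$ of $\theta$. For $\omega\in Z$, define
$$m(\omega)=\max\{m\in\{1,2,4,\dots\}:\ \nu(\omega,m/N)\ge m\},\qquad w_\omega=m(\omega)/N .$$
With $r_\omega=1-w_\omega$ and $s_\omega=z\,e(-\omega)$, put
$$u_\omega(z)=\frac{w_\omega s_\omega^H}{1-r_\omega s_\omega}. \tag{3}$$
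This is an exponentially weighted average of past values, each rotated to the phase of the target. It is a frequency-by-frequency form of seasonal smoothing (Winters, 1960). Frequencies in dense clusters receive a shorter memory, in the spirit of the density intervals of Beurling and Malliavin (1967).

The product $\prod_\omega(1-u_\omega)$ vanishes at every frequency. Lemma A.2 converts it into an exact filter of degree at most $T$.

### 3.2 Detecting Unknown Periods

Here the inputs are $S$, $\sigma$ and $H$. Put $Q=S^{2/3}$ and $S'=S(1+\log S)$. Let $u^0_\omega$ be (3) with $w_\omega$ replaced by $1/N$. Summing $u^0_\omega$ over the reduced fractions with denominator $q$, and truncating at degree $T$, gives the aligned average
$$U_q(z)=\frac1N\sum_{j=H}^T(1-1/N)^{j-H}c_q(j)z^j,$$
where $c_q$ is the Ramanujan sum. For a sequence $v$, define
$$\|v\|_*=\sup_\theta\Big|\sum_{t=L+H-T}^{L}v_te(t\theta)\Big|.$$

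1. **Split.** Add and subtract a fresh $\mathcal N(0,\sigma^2I)$ vector. This gives $y'=x+\xi'$ and $y''=x+\xi''$ with independent noises of variance $2\sigma^2$.
2. **Fit.** Minimize $\|Ay'\|_*$ over filters for the fractions with denominator at most $Q$, subject to
$$\deg A\le2T,\qquad\|A\|_\infty\le4,\qquad\|1-A\|_2^2\le\ell^5S^{4/3}/L.$$
Call the minimizer $\hat A$.
3. **Align.** For each integer $q\in(Q,S]$, compute $v_q=(U_q\hat Ay'')_{L+H}$.
4. **Select.** Sort these $q$ by decreasing $|v_q|/q$. Let $\hat J$ be the shortest initial segment with sum at least $2S'$, or the whole list if none exists. Output
$$\hat x=((1-\hat A)y'')_{L+H}+\sum_{q\in\hat J}v_q .$$

Step 1 is a standard device, and Step 2 adapts the filter fitting of Juditsky and Nemirovski (2009). By Bernstein's inequality, both suprema may be restricted to $100L$ equispaced points, changing only constants. Step 2 is then a second-order cone program of polynomial size.

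## 4 Analyses of Multi-Period Alignment

### 4.1 Qualitative Analyses

Two heuristics explain the exponents.

First, take $k$ consecutive periods near $P$, so that $S\approx kP$. Their fundamental frequencies are about $P^{-2}$ apart. If $L\ll P^2$, these frequencies can imitate a polynomial of degree proportional to $k$. Extrapolating it by $H$ steps amplifies errors exponentially in $k\sqrt{H/L}$. With $P$ of order $\sqrt L$, this exponent is of order $S\sqrt H/L$.

Second, suppose the periods are unknown. Fitting every period up to $Q$ costs $Q^2/L$. About $S/Q$ further periods of that size can each hide a contribution $\sigma\sqrt{Q/L}$ in the noise. If these contributions agree in sign at the target, they cost $S^2/(QL)$. The two costs balance at $Q=S^{2/3}$.

### 4.2 Mathematical Properties with Known Periods

The first theorem says that, above the threshold, any set of periods is as easy as a single period of length $D$.

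**Theorem 4.1.** *Let $S=S(\mathcal P)$. If $L\ge L_0$ and $L\ge S\min(\sqrt H,S)\,\ell^{14}$, then*
$$R(\mathcal P;L,H)=\big(1+O(1/\ell)\big)\frac DL .$$

*Proof.* See Appendix A.3. □

The theorem allows frequency gaps far smaller than $1/L$, so it applies even when the individual components cannot be estimated accurately. Its threshold is optimal up to logarithms.

**Theorem 4.2.** *For all $L\ge S\ge1$ and $H\ge1$, some set $\mathcal P$ of consecutive periods with $S(\mathcal P)\le S$ satisfies*
$$1+\sqrt{L\,R(\mathcal P;L,H)}\ \ge\ 2^{\frac{S\sqrt H}{400(L+H)}-3}.$$

*Proof.* See Appendix A.4. □

For one-step forecasts, the worst-case threshold lies between $cS\sqrt{\log S}$ and $CS\log S$. Some logarithmic factor is therefore necessary.

**Theorem 4.3.** *For every $\mathcal P$ and every $L\ge D$,*
$$\log(1+R(\mathcal P;L,1))\le\frac{D\log(L+1)}{L-D+1}.$$
*For all large $S$ and $S\le L\le S^{5/4}$, some $\mathcal P$ with $S(\mathcal P)\le S$ satisfies*
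$$\log(1+R(\mathcal P;L,1))\ge c\,(S/L)^2\log S .$$

*Proof.* See Appendix A.5. □

### 4.3 Mathematical Properties with Unknown Periods

**Theorem 4.4.** *For all $S,L,H\ge1$,*
$$R_{\rm unk}(S;L,H)\ge \frac{c\,S^{4/3}}{L+S^{4/3}}.$$
*If $H\le S^2$, $L\ge L_0$ and $L\ge(S^{4/3}+S\sqrt H)\ell^{14}$, then the forecaster of Section 3.2 satisfies*
$$\mathbb E(\hat x-x_{L+H})^2\le C\sigma^2\ell^6\,\frac{S^{4/3}}L$$
*for every $x\in V(\mathcal P)$ and every $\mathcal P$ with $S(\mathcal P)\le S$.*

*Proof.* See Appendix A.6. □

Fix a sufficiently small absolute $\varepsilon>0$. Let $L_{\rm kn}(S,H)$ be the least $L$ such that $R(\mathcal P;L,h)\le\varepsilon$ whenever $h\le H$ and $S(\mathcal P)\le S$. Define $L_{\rm unk}(S,H)$ in the same way from $R_{\rm unk}$.

**Corollary 4.5 (look-back law).** *Uniformly for $1\le H\le S^2$, up to powers of $\log S$,*
$$L_{\rm kn}=\widetilde\Theta(S\sqrt H),\qquad L_{\rm unk}=\widetilde\Theta(S^{4/3}+S\sqrt H).$$

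*Proof.* Theorems 4.1 and 4.4 give both upper bounds and $L_{\rm unk}\gtrsim S^{4/3}$. Also $L_{\rm unk}\ge L_{\rm kn}\ge S$, by considering the single period $S$. For large $S$, put $h=\min(H,\lfloor S^2/\log^4S\rfloor)$ and $L=\lfloor S\sqrt h/\log^2S\rfloor$. Either $L<S$, or Theorem 4.2 applies at horizon $h$ with exponent at least $(\log^2S)/800-3$. In both cases $L_{\rm kn}>L$. □

Thus ignorance of the periods costs a factor of about $S^{1/3}$ in history at one step. For $H\ge S^{2/3}$, it costs only logarithms in the worst case.

### 4.4 Drifting Cycles

PAPer analyzes a single seasonal random walk. The filter of Section 3.1 handles a sum of them.

**Theorem 4.6.** *Let $x=\sum_{P\in\mathcal P}x^{(P)}$ have arbitrary initial cycles. For $t\ge1$, let the increments $x^{(P)}_t-x^{(P)}_{t-P}$ be $\mathcal N(0,\epsilon_P^2)$, independent of one another and of the observation noise. If $S(\mathcal P)\le S$, $H\le S^2$, $L\ge L_0$ and $L\ge S\sqrt H\ell^7$, then the forecast from that filter satisfies*
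$$\mathbb E(\hat x-x_{L+H})^2\lesssim\sigma^2\ell\,\frac SN+\sum_{P\in\mathcal P}\epsilon_P^2\,\frac NP .$$

*Proof.* See Appendix A.7. □

Each component contributes only the drift it accumulates over about $N/P$ cycles.

## 5 Limitations

### 5.1 Logarithmic Factors

The powers of $\ell$ are not optimized. The results describe growth rates and do not prescribe window sizes for benchmark datasets. The gap between $S\sqrt{\log S}$ and $S\log S$ at $H=1$ remains open.

### 5.2 Worst-Case Periods and Horizons

The look-back lower bounds concern the hardest period sets. Nested periods such as 24 and 168 reduce to a single period. The $S^{4/3}$ lower bound concerns one specified future value, and we do not determine the unknown-period risk averaged over a block of horizons.

### 5.3 Modeling Assumptions

The periods must be integers and the components must add. The method for unknown periods uses Gaussian noise of known variance and a known bound $S$.

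## 6 Conclusion

The history needed under multiple periodicities is governed by the sum of the periods and the square root of the horizon. Detecting the periods adds a term $S^{4/3}$, and convex programming attains the resulting bound. Together these results form a Fine–Wilf theorem for noisy forecasting that is sharp up to logarithms.

## References

Anonymous. PAPer: Periodicity alignment on periodic time series for forecasting. Manuscript under review, n.d.

A. Beurling and P. Malliavin. On the closure of characters and the zeros of entire functions. *Acta Math.* 118, 1967.

Y. Bilu. Limit distribution of small points on algebraic tori. *Duke Math. J.* 89, 1997.

E. Bombieri and J. Vaaler. Polynomials with low height and prescribed vanishing. In *Analytic Number Theory and Diophantine Problems*, 1987.

T. Cai and M. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32, 2004.

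O. Collier, L. Comminges, and A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45, 2017.

E. Dobrowolski. On a question of Lehmer and the number of irreducible factors of a polynomial. *Acta Arith.* 34, 1979.

N. Fine and H. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16, 1965.

A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.* 27, 2009.

H. Montgomery and R. Vaughan. Hilbert's inequality. *J. London Math. Soc.* (2) 8, 1974.

D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.

P. Saidi and G. Atia. Support recovery guarantees for periodic signals with nested periodic dictionaries. arXiv:2110.13200, 2021.

S. Tenneti and P. P. Vaidyanathan. Minimum data length for integer period estimation. *IEEE Trans. Signal Process.* 66, 2018.

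V. Totik and P. Varjú. Polynomials with prescribed zeros and small norm. *Acta Sci. Math. (Szeged)* 73, 2007.

P. Winters. Forecasting sales by exponentially weighted moving averages. *Management Science* 6, 1960.

# Appendices

## A Mathematical Properties of Multi-Period Alignment

We use the two-sided large sieve (Montgomery and Vaughan, 1974). If the points $\omega_j$ are $\delta$-separated modulo 1 and $t$ ranges over $n$ consecutive integers, then
$$(n-\delta^{-1})\sum_j|a_j|^2\le\sum_t\Big|\sum_ja_je(\omega_jt)\Big|^2\le(n+\delta^{-1})\sum_j|a_j|^2. \tag{4}$$

In Lemmas A.1–A.3, $L$ exceeds a sufficiently large absolute constant. For a finite set $Z$ with the weights of Section 3.1, define
$$\Gamma(Z)=H\max_\theta\sum_{\|\omega-\theta\|\le1/H}w_\omega .$$

### A.1 Dense Clusters Are Rare

**Lemma A.1.** *Let $Z=Z(\mathcal P)$, and assume*
$$S(\mathcal P)\le S,\qquad H\le S^2,\qquad N\ge\ell^4S\sqrt H. \tag{5}$$
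*Then:*

(a) *For each $\delta>0$, at most $2\delta S^2$ ordered pairs in $Z$ satisfy $0<\|\omega-\omega'\|\le\delta$.*

(b) $\displaystyle\sum_{m(\omega)\ge2}w_\omega\lesssim\ell^4S^2/N^2$.

(c) $\Gamma(Z)\le\ell^{-2}$.

Part (b) is the key estimate: the square of $S/N$ produces the square root of $H$. Its proof combines a discriminant bound, as in equidistribution arguments (Bilu, 1997), with an amplification by primes reminiscent of Dobrowolski (1979).

*Proof of (a).* For periods $P,P'$, the difference $a/P-a'/P'$ takes each multiple of $1/\operatorname{lcm}(P,P')$ exactly $\gcd(P,P')$ times modulo 1. So at most $2\delta PP'$ differences are nonzero and within $\delta$ of zero. Sum over $P,P'$.

*Proof of (b).* **Step 1: an energy bound.** Put $\hat Z(j)=\sum_\omega e(j\omega)$ and $\rho=\exp(-1/S)$. The polynomial $\prod_\omega(z-e(\omega))$ is monic, squarefree and integral. Its discriminant is a nonzero integer, so $\prod_{\omega\ne\omega'}|1-e(\omega-\omega')|\ge1$. Since $|1-\rho s|\ge\sqrt\rho\,|1-s|$ for $|s|=1$,
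$$\sum_{j\ge1}\frac{\rho^j|\hat Z(j)|^2}j=-\sum_{\omega,\omega'}\log|1-\rho e(\omega-\omega')|\le D\log(2S)+\frac{D^2}{2S}\lesssim S\ell. \tag{6}$$

**Step 2: moderately dense clusters.** Fix a power of two $m$ with $2\le m\le S$, and put $\Delta=m/(40S)$. Call $\alpha\in Z$ *rich* if $\nu(\alpha,\Delta)\ge m$. We claim that
$$\sum_{\alpha\text{ rich}}\nu(\alpha,\Delta)\lesssim S\ell. \tag{7}$$

Let $M=\lfloor1/(4\Delta)\rfloor$, so that $1/(8\Delta)\le M\le5S$. Let $F_M(\theta)=\sum_{|j|<M}(1-|j|/M)e(j\theta)$ be the Fejér kernel, and put $f(\theta)=\sum_\omega F_M(\theta-\omega)$. By Parseval and (6),
$$\int(f-D)^2\lesssim MS\ell .$$
The kernel is nonnegative, and it is at least $4M/\pi^2$ when $\|\theta\|\le2\Delta$. Hence $\nu(\theta,2\Delta)\le20\Delta f(\theta)$.

If $\theta$ is within $\Delta$ of a rich point, then $f(\theta)\ge2S\ge2D$. For such $\theta$,
$$\sum_{\alpha\text{ rich},\ \|\alpha-\theta\|\le\Delta}\nu(\alpha,\Delta)\le\nu(\theta,2\Delta)^2\le(40\Delta)^2(f(\theta)-D)^2 .$$
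For other $\theta$ the left side is zero. Integrating and dividing by $2\Delta$ proves (7).

**Step 3: copying clusters.** Let $Z_m=\{\omega:m(\omega)=m\}$ and $X=N/(40S)\ge1$, so that $m/N=\Delta/X$. We show that
$$m|Z_m|\lesssim S\ell^3/X. \tag{8}$$
Every point of $Z_m$ is rich, so (7) gives (8) when $X\le C_0\ell^2$. Assume $X>C_0\ell^2$, with $C_0$ a large constant.

Count triples $(\omega,\omega',p)$ with $\omega\in Z_m$, $\omega'\in Z$ and $0<\|\omega-\omega'\|\le m/N$, where $p\le X$ is a prime dividing neither reduced denominator. Chebyshev's estimate gives at least $cX/\ell$ primes up to $X$. Each pair excludes at most $2\log_2S$ of them. So there are $\gtrsim m|Z_m|X/\ell$ triples.

Map each triple to $(\alpha,\alpha')=(p\omega,p\omega')$. Multiplication by $p$ maps $Z$ into itself. It is injective on the arc of radius $m/N$ about $\omega$, because $pm/N\le\Delta\le1/40$. Therefore $\alpha$ is rich, and
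$$0<\|\alpha-\alpha'\|=p\|\omega-\omega'\|\le\Delta .$$
By (7), there are $O(S\ell)$ possible images.

Fix an image, and let $q,q'$ be its reduced denominators. They are also the reduced denominators of $\omega,\omega'$. Thus $p$ divides the positive integer $qq'\|\alpha-\alpha'\|\le S^2$, which leaves $O(\ell)$ choices of $p$. Each choice determines $\omega$ and $\omega'$, since $p$ is invertible modulo $q$ and $q'$. So there are $O(S\ell^2)$ triples, and (8) follows.

Divide (8) by $N$ and sum over the $O(\ell)$ values of $m$ to obtain (b).

*Proof of (c).* For any $Q_0>0$, fractions with denominator at most $Q_0$ are $Q_0^{-2}$-separated. At most $S/Q_0$ periods exceed $Q_0$, and a period $P$ puts at most $1+2\delta P$ points in an arc of radius $\delta$. Hence
$$\nu(\theta,\delta)\le1+2\delta Q_0^2+S/Q_0+2\delta S .$$
Take $\delta=1/H$ and $Q_0=(SH)^{1/3}$. Since $H\le S^2$,
$$H\nu(\theta,1/H)\lesssim H+(SH)^{2/3}+S\le3S\sqrt H .$$
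With (b), this gives $\Gamma\lesssim S\sqrt H/N+\ell^4S^2H/N^2\lesssim\ell^{-4}$. □

### A.2 From Aligned Averages to an Exact Filter

**Lemma A.2.** *Let $Z$ be any finite symmetric set with $\Gamma(Z)\le\ell^{-2}$. For $Y\subseteq Z$, put $G_Y=\prod_{\omega\in Y}(1-u_\omega)$, with weights computed from $Z$. Then $\|G_Y\|_\infty\le1+O(1/\ell)$. If $Y$ is symmetric, there is a filter $A_Y$ for $Y$ of degree at most $T$ such that*
$$\|A_Y-G_Y\|_\infty\le L^{-5},\qquad \|1-A_Y\|_2^2\lesssim\|1-A_Y\|_1\lesssim\ell\sum_{\omega\in Y}w_\omega. \tag{9}$$

*Proof.* For empty $Y$ take $A_Y=1$. Otherwise the hypothesis gives $H\le N$. Covering the circle by $H$ arcs also gives $\sum_Zw_\omega\le\ell^{-2}$.

**Step 1: boundedness.** We have $G_Y=BE$, where
$$B=\prod_Y\frac{1-s_\omega}{1-r_\omega s_\omega},\qquad E=\prod_Y\Big(1+w_\omega\sum_{j=1}^{H-1}s_\omega^j\Big).$$
On the unit circle, $|B|\le\prod r_\omega^{-1/2}=1+O(\ell^{-2})$.

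Let $z=\varrho\,e(\theta)$ with $1\le\varrho\le\exp(1/H)$. Bounding the geometric sums and splitting the distances dyadically gives
$$\log|E(z)|\le C\sum_\omega w_\omega\min(H,\|\theta-\omega\|^{-1})\lesssim\ell\,\Gamma\le1/\ell. \tag{10}$$
This proves the bound on $G_Y$.

**Step 2: coefficient decay.** We first show that, for all $\theta$,
$$\sum_{\omega\in Z}\frac1{w_\omega+\|\theta-\omega\|}\lesssim N\ell. \tag{11}$$
For a power of two $m$, consider the points with $w_\omega+\|\theta-\omega\|\le m/N$. If $\omega$ is one of them, then $m(\omega)\le m$, and all of them lie within $2m/N$ of $\omega$. By maximality of $m(\omega)$, there are fewer than $2m$ such points. Summing over dyadic $m$ proves (11).

Define the Blaschke product $b=\prod_Y(s_\omega-r_\omega)/(1-r_\omega s_\omega)$, which has modulus one on the unit circle. Its factors satisfy
$$\Big|\frac{s-r}{1-rs}\Big|^2=1+\frac{(1-r^2)(|s|^2-1)}{|1-rs|^2}.$$
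Take $\varrho=\exp(1/(4N))$. Then $r_\omega\varrho\le\exp(-3w_\omega/4)$, so $b$ is analytic on $|z|\le\varrho$. At $z=\varrho\,e(\theta)$ we have $|1-r_\omega s_\omega|\gtrsim w_\omega+\|\theta-\omega\|$. By (11), $\log|b|\le C\ell$ on that circle.

Cauchy's estimate and (10) now bound the $j$th Taylor coefficients of $b$ and $bE$ by $\exp(C\ell-j/(4N))$. Since $T-H\ge N(\ell^2-2)$,
$$\sum_{j>T-H}\big(|b_j|+|(bE)_j|\big)\le L^{-10}. \tag{12}$$

**Step 3: exact truncation.** In $L^2$ of the circle, let $\Pi_+$ project onto the powers $z^j$ with $j>T$. Let $\Pi_-$ project onto those with $j<H$, including negative $j$. Regard $b$ as a unitary multiplication operator.

By (12), $\Pi_+b\Pi_-$ has operator norm at most $L^{-10}$. So $K=\Pi_+b(I-\Pi_-)$ satisfies
$$KK^*=\Pi_+-(\Pi_+b\Pi_-)(\Pi_+b\Pi_-)^*\succeq\tfrac14\Pi_+ .$$
Hence there is $v=\sum_{j\ge H}v_jz^j$ with
$$\Pi_+(bv)=\Pi_+(bE),\qquad\|v\|_2\le2L^{-10}.$$
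Apply Cauchy–Schwarz to the first $T+1$ coefficients of $bv$, and (12) to the rest. This gives $\|v\|_\infty=\|bv\|_\infty\le L^{-9}$.

The function $b(E-v)$ is analytic in the disc and has no coefficients beyond degree $T$. It is therefore a polynomial. It vanishes at the distinct zeros of $b$, so it equals $F\prod_Y(s_\omega-r_\omega)$ for a polynomial $F$ of degree at most $T-|Y|$. Consequently,
$$A_Y:=B(E-v)=F\prod_Y(1-s_\omega)$$
is a polynomial of degree at most $T$ with the required zeros.

Since $A_Y-G_Y=-Bv$, we have $A_Y\equiv1\pmod{z^H}$ and the first bound in (9). By symmetry, $B$ and $G_Y$ have real coefficients. Taking the real parts of the coefficients of $A_Y$ therefore preserves these properties, as well as the bound
$$|A_Y|\le2|B|\quad\text{on the unit circle}. \tag{13}$$

**Step 4: norms.** On the unit circle,
$$|u_\omega(e(\theta))|\lesssim\frac{w_\omega}{w_\omega+\|\theta-\omega\|},\qquad\text{so}\qquad\|u_\omega\|_1\lesssim\ell w_\omega. \tag{14}$$
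All partial products are bounded by 2, so telescoping gives $|1-G_Y|\le2\sum_Y|u_\omega|$. Together with $\|1-A_Y\|_\infty\le3$, this completes (9). □

The next lemma shows that this filter is close to a sum of separate aligned averages.

**Lemma A.3.** *Under (5), every symmetric $Y\subseteq Z(\mathcal P)$ satisfies*
$$\Big\|1-A_Y-\sum_{\omega\in Y}u_\omega^0\Big\|_1\lesssim\ell^5S^2/N^2 .$$

*Proof.* Let $Y_1=\{\omega\in Y:m(\omega)=1\}$, on which $u_\omega=u^0_\omega$. Telescoping, (14) and Lemma A.1(b) give
$$\|G_Y-G_{Y_1}\|_1+\sum_{Y\setminus Y_1}\|u^0_\omega\|_1\lesssim\ell^5S^2/N^2 .$$
Telescoping twice gives
$$\Big|1-G_{Y_1}-\sum_{Y_1}u^0_\omega\Big|\le2\sum_{\omega\ne\omega'}|u^0_\omega u^0_{\omega'}| .$$
Every $\theta$ is at distance at least $\|\omega-\omega'\|/2$ from one of $\omega,\omega'$. So (14) implies
$$\|u^0_\omega u^0_{\omega'}\|_1\lesssim\frac{\ell}{N^2(N^{-1}+\|\omega-\omega'\|)} .$$
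By Lemma A.1(a), applied dyadically, these terms sum to $O(\ell^2S^2/N^2)$. Now use (9). □

### A.3 Sharp Risk for Known Periods

*Proof of Theorem 4.1.* Let $Y$ contain the frequencies within $\ell/L$ of another frequency, and put $I=Z(\mathcal P)\setminus Y$.

If $H>S^2$, then $L\ge S^2\ell^{14}$ and $Y$ is empty; take $A_Y=1$. Otherwise (5) holds. Lemma A.1(a) and (1) give
$$|Y|\le2S^2\ell/L\lesssim D/\ell .$$
Lemmas A.1 and A.2 give $\|A_Y\|_\infty\le1+O(1/\ell)$ and
$$\|1-A_Y\|_2^2\lesssim\ell\Big(\frac{|Y|}N+\frac{\ell^4S^2}{N^2}\Big)\lesssim\frac{\ell^{11}S^2}{L^2}\lesssim\frac D{\ell^2L}.$$

Consider the equations $\sum_{j=H}^{H+n-1}g_je(j\omega)=1$ for $\omega\in I$, where $n>L/\ell$. By (4), their minimum-norm solution satisfies
$$\frac{|I|}{n+L/\ell}\le\sum_j|g_j|^2\le\frac{|I|}{n-L/\ell}.$$
It is real by symmetry. With $n=L$, the left inequality and (2) give the lower bound.

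With $n=L-T$, the solution defines a filter $A$ for $I$. Then $AA_Y$ is a filter for $Z(\mathcal P)$ of degree less than $L+H$, and
$$\|1-AA_Y\|_2\le\|A_Y\|_\infty\|1-A\|_2+\|1-A_Y\|_2\le(1+O(1/\ell))\sqrt{D/L}.\qquad\square$$

### A.4 The Horizon Lower Bound

**Lemma A.4.** *Let $A$ have degree at most $W$, and put $M=\sum|A_j|$. If $A$ vanishes at $k$ distinct points $e(\theta_i)$ with $|\theta-\theta_i|\le\delta$, then*
$$|A(e(\theta))|\le M(18W\delta/k)^k .$$

*Proof.* The $k$th derivative of $A(e(\theta))$ is bounded by $M(2\pi W)^k$. The integral formula for divided differences gives $|A(e(\theta))|\le M(2\pi W\delta)^k/k!$. Use $k!\ge k^k\exp(-k)$. □

*Proof of Theorem 4.2.* Put $W=L+H$ and $n=\lfloor S/(400\sqrt W)\rfloor$. The claim is trivial if $n=0$. Otherwise take
$$k=20n,\qquad P=\lceil\sqrt{80W}\rceil,\qquad\mathcal P=\{P,\dots,P+k-1\}.$$
Since $k\le P\le10\sqrt W$, the total period is at most $2kP\le S$.

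Let $A$ attain (2), and put $M=\sum|A_j|\le1+\sqrt{LR}$. The $k$ frequencies $1/p$, $p\in\mathcal P$, lie within $k/P^2\le k/(80W)$ of $1/P$. Lemma A.4 with $\delta=k/(40W)$ gives
$$\Big|A\Big(e\Big(\frac1P+\frac d{4W}\Big)\Big)\Big|\le2^{-20n}M\qquad(|d|\le n). \tag{15}$$

Let $\mathcal T_n$ be the Chebyshev polynomial, and define
$$\psi(j)=\mathcal T_n\Big(1+\frac HW-\sin\frac{\pi j}{2W}\Big)=\sum_{|d|\le n}a_d\,e\Big(\frac{dj}{4W}\Big).$$
For real $j$, the argument of $\mathcal T_n$ lies in $[0,3]$. Hence $\sum|a_d|\le(2n+1)6^n\le18^n$. By (15),
$$\Big|\sum_jA_je(j/P)\psi(j)\Big|\le18^n2^{-20n}M\le M .$$
The term $j=0$ equals $\psi(0)$. The other nonzero terms have $H\le j\le W$, where the argument of $\mathcal T_n$ lies in $[0,1]$ and so $|\psi(j)|\le1$. Therefore
$$2M\ge\psi(0)\ge\tfrac12\big(1+\sqrt{H/W}\big)^n\ge2^{n\sqrt{H/W}-1}.$$
Finally, $n\sqrt{H/W}\ge S\sqrt H/(400W)-1$. □

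### A.5 One-Step Forecasts

*Proof of Theorem 4.3.* **Upper bound.** This is a standard determinant argument, related to those of Bombieri and Vaaler (1987). Put $a_t=(e(t\omega))_{\omega\in Z(\mathcal P)}$ and $M_n=\sum_{t=0}^{n-1}a_ta_t^*$. For $n\ge D$, (2) gives
$$\det M_{n+1}/\det M_n=1+a_n^*M_n^{-1}a_n=1+R(\mathcal P;n,1).$$
The determinant of $M_D$ is the absolute value of a nonzero integer discriminant. Hadamard's inequality gives $\det M_{L+1}\le(L+1)^D$. Multiply the ratios for $D\le n\le L$ and use monotonicity of the risk.

**Lower bound.** Take $k=\lfloor S^{1/3}/2\rfloor$, $P=\lfloor S^{2/3}\rfloor$ and $\mathcal P=\{P+1,\dots,P+k\}$. The total period is at most $2kP\le S$. Let $A$ attain (2), and put $F=|A|^2/(1+R)$ on the unit circle. Then $\int F=1$, and Jensen's formula gives $\int\log|A|\ge0$. Hence
$$\log(1+R)\ge\int(F-1-\log F). \tag{16}$$
The integrand is nonnegative.

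Fix a reduced fraction $a/q\in[0,1)$ with $q\le\sqrt k$, and an integer $1\le d\le P^2/(80L)$. At least $m=\lfloor k/q\rfloor$ periods $p\in\mathcal P$ satisfy $q\mid ap+d$. They give distinct frequencies $a/q+d/(qp)\in Z(\mathcal P)$. These lie in the arc with center $a/q+d/(qP)$ and radius $m/(40L)$, because $dk/(qP^2)\le m/(40L)$.

On this arc, Lemma A.4 and Cauchy–Schwarz give $F\le(L+1)\,0.81^m$. Since $m\gtrsim S^{1/6}$, the arc contributes $\gtrsim m^2/L$ to (16).

The arcs are disjoint. For a fixed $a/q$, their centers are $1/(qP)$ apart and their radii are at most $1/(80qP)$. All these arcs lie within $1/(40k)$ of $a/q$, whereas distinct fractions $a/q$ are at least $1/k$ apart. Since $P^2/L\to\infty$, summation gives
$$\log(1+R)\gtrsim\sum_{q\le\sqrt k}\varphi(q)\frac{P^2}L\frac{k^2}{q^2L}\gtrsim\frac{S^2}{L^2}\log S.\qquad\square$$

### A.6 Unknown Periods

#### A.6.1 Lower Bound in Theorem 4.4

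We reduce to the sparse linear functional problem of Cai and Low (2004) and Collier, Comminges and Tsybakov (2017). For bounded $S$, constant signals give the claim, so assume $S$ is large.

Put $Q_1=\lfloor S^{2/3}\rfloor$ and $\mathcal Q=\{q\le Q_1:\varphi(q)\ge Q_1/8\}$. Since $\sum_{q\le Q_1}\varphi(q)\ge Q_1^2/4$, we have $n:=|\mathcal Q|\ge Q_1/8$. For $\beta\in\mathbb R^{\mathcal Q}$, define
$$x_t=\sum_{q\in\mathcal Q}\beta_q\frac{c_q(t-L-H)}{\sqrt{\varphi(q)}} .$$
By (4), the map $\Phi:\beta\mapsto(x_1,\dots,x_L)$ has squared norm at most $\Lambda=L+Q_1^2$. So $y$ can be simulated from an observation of $\mathcal N(\beta,\sigma^2I/\Lambda)$: apply $\Phi$ and add independent Gaussian noise with covariance $\sigma^2(I-\Phi\Phi^\top/\Lambda)$.

Compare $\beta=0$ with $\beta=\sigma\Lambda^{-1/2}\mathbf 1_J$, where $J\subset\mathcal Q$ is a uniformly random set of size $k=\lfloor\sqrt n/2\rfloor$. The total period is at most $kQ_1\le S$. For an independent copy $J'$, the chi-square divergence in the sequence model satisfies
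$$1+\chi^2=\mathbb E\exp|J\cap J'|\le\sum_{i=0}^k\binom ki2^i(k/n)^i\le\exp(2k^2/n)<2 .$$
The two laws of $y$ therefore have total variation distance at most $1/2$.

The target $x_{L+H}$ is zero under the first law and at least $\sigma k\sqrt{Q_1/(8\Lambda)}$ under the second. Under one of the two laws, any forecaster errs by half this amount with probability at least $1/4$. Thus
$$R_{\rm unk}\gtrsim k^2Q_1/\Lambda\gtrsim S^{4/3}/(L+S^{4/3}).\qquad\square$$

#### A.6.2 Upper Bound in Theorem 4.4

Every observation used by the method has lag between $H$ and $3T<L$ from the target, so the method is well defined.

**Step 1: a feasible filter.** Let $Z_0$ be the set of fractions with denominator at most $Q$. It is $Q^{-2}$-separated and has at most $Q^2$ points. Since $N\ge\ell^{11}\max(Q^2,H)$, all its weights equal $1/N$, and $\Gamma(Z_0)\le(H+2Q^2)/N\le\ell^{-2}$.

Apply Lemma A.2 separately to $Z_0$ and to $Z(\mathcal P)$, and let $A^\star$ be the product of the two filters. Then $\deg A^\star\le2T$, $\|A^\star\|_\infty\le4$, and
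$$\|1-A^\star\|_2^2\lesssim\ell\Big(\frac{Q^2+S}N+\frac{\ell^4S^2}{N^2}\Big)\lesssim\frac{\ell^4S^{4/3}}L .$$
So $A^\star$ is feasible, and $A^\star x=0$.

**Step 2: the remaining signal is weak.** Put $\Xi=\sup_\theta|\sum_{t=1}^L\xi'_te(t\theta)|$. Bernstein's inequality and a Gaussian maximum over $O(L)$ grid points give $\mathbb E\,\Xi^2\lesssim\sigma^2L\ell$.

Restricting a sequence to an interval convolves its Fourier transform with a Dirichlet kernel of $L^1$ norm $O(\ell)$. Hence $\|A\xi'\|_*\lesssim\ell\,\Xi$ simultaneously for all feasible $A$. By minimality of $\hat A$, the sequence $\tilde x=\hat Ax$ satisfies
$$\|\tilde x\|_*\le\|A^\star\xi'\|_*+\|\hat A\xi'\|_*\lesssim\ell\,\Xi. \tag{17}$$

**Step 3: approximate additivity.** Let $J_0$ be the set of integers $q>Q$ that divide a period in $\mathcal P$. Every frequency of $\tilde x$ has its reduced denominator in $J_0$. Also $\sum_{J_0}q\le S'$, because $\sum_{q\mid P}q\le P(1+\log P)$.

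Write $v_q=\mu_q+\eta_q$, where
$$\mu_q=(U_q\tilde x)_{L+H},\qquad\eta_q=(U_q\hat A\xi'')_{L+H}.$$

Let $J_0\subseteq J\subseteq(Q,S]$ with $\sum_Jq\le4S'$. Apply Lemma A.3 to the period set $J$, with $4S'$ in place of $S$. Take $Y$ to be the fractions whose reduced denominator lies in $J$. Truncating the $u^0_\omega$ at degree $T$ costs at most $|Y|(1-1/N)^{T-H}\le L^{-5}$. Therefore
$$G=1-A_Y-\sum_{q\in J}U_q\qquad\text{satisfies}\qquad\|G\|_1\lesssim\ell^{13}S^2/L^2 .$$
The coefficients of $G$ are supported on $[H,T]$, so Fourier inversion gives $|(G\tilde x)_{L+H}|\le\|G\|_1\|\tilde x\|_*$. Since $A_Y\tilde x=0$, (17) yields
$$\Big|\tilde x_{L+H}-\sum_{q\in J}\mu_q\Big|\le\kappa:=C\ell^{14}S^2L^{-2}\,\Xi. \tag{18}$$
This holds simultaneously for all such $J$.

Now let $K\subseteq(Q,S]$ be disjoint from $J_0$, with $\sum_Kq\le3S'$. Comparing (18) for $J_0$ and for $J_0\cup K$ gives $|\sum_K\mu_q|\le2\kappa$. Applying this separately to the positive and negative terms gives
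$$\sum_{q\in K}|\mu_q|\le4\kappa. \tag{19}$$

**Step 4: noise.** The sum of $c_q(j)^2$ over one period is $q\varphi(q)$. Since $q\le N$, it follows that $\|U_q\|_2^2\lesssim q/N$. Conditionally on $y'$, each $\eta_q$ is thus a centered Gaussian with variance $O(\sigma^2q/N)$. Consequently $\eta_*=\max_q|\eta_q|/\sqrt q$ satisfies $\mathbb E\eta_*^2\lesssim\sigma^2\ell/N$. For every set $K\subseteq(Q,S]$,
$$\sum_{q\in K}|\eta_q|\le\frac{\eta_*}{\sqrt Q}\sum_{q\in K}q. \tag{20}$$

**Step 5: selection.** Take $K=\hat J\setminus J_0$. Its sum is at most $2S'+S\le3S'$. If $J_0\setminus\hat J$ is nonempty, then $\hat J$ has sum at least $2S'$, so
$$\sum_Kq\ge S'\ge\sum_{J_0\setminus\hat J}q .$$
The ordering by $|v_q|/q$ then gives $\sum_{J_0\setminus\hat J}|v_q|\le\sum_K|v_q|$. This inequality is trivial if $J_0\setminus\hat J$ is empty. By (18)–(20),
$$\Big|\sum_{\hat J}v_q-\tilde x_{L+H}\Big|\le\Big|\sum_{J_0}v_q-\tilde x_{L+H}\Big|+2\sum_K|v_q|\le9\kappa+\frac{7S'\eta_*}{\sqrt Q}.$$

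The forecast error is
$$\hat x-x_{L+H}=((1-\hat A)\xi'')_{L+H}+\sum_{\hat J}v_q-\tilde x_{L+H}.$$
Since $\hat A$ is independent of $\xi''$,
$$\sigma^{-2}\mathbb E(\hat x-x_{L+H})^2\lesssim\ell^5\frac{S^{4/3}}L+\ell^{29}\Big(\frac{S^{4/3}}L\Big)^3+\ell^6\frac{S^2}{QL}\lesssim\ell^6\frac{S^{4/3}}L .$$
The last step uses $Q=S^{2/3}$ and $S^{4/3}/L\le\ell^{-14}$. □

### A.7 Drifting Cycles

*Proof of Theorem 4.6.* Condition (5) holds. Let $A$ be the filter for $Z(\mathcal P)$ from Lemma A.2, and put $\hat x=((1-A)y)_{L+H}$. Each $A/(1-z^P)$ is a polynomial, so independence gives
$$\mathbb E(\hat x-x_{L+H})^2=\sigma^2\|1-A\|_2^2+\sum_{P\in\mathcal P}\epsilon_P^2\Big\|\frac A{1-z^P}\Big\|_2^2 .$$
By (9) and Lemma A.1(b), the first term is $O(\sigma^2\ell S/N)$.

Put $r_0=1-1/N$. For $|s|=1$, the identity $|1-rs|^2/r=(1-r)^2/r+|1-s|^2$ shows that $|1-r_\omega s|\ge\sqrt{r_\omega}\,|1-r_0s|$. Use this in (13) for the frequencies that are multiples of $1/P$, and bound each other factor of $B$ by $r_\omega^{-1/2}$. On the unit circle,
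$$\Big|\frac{A(z)}{1-z^P}\Big|\lesssim\frac1{|1-r_0^Pz^P|}.$$
The squared $L^2$ norm of the right side is $(1-r_0^{2P})^{-1}\lesssim N/P$. □
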